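\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\adv}{\mathrm{adv}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Temporal Consistency Removes the Horizon:\\ Minimax Value Estimation with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a lookup table, temporal difference learning (TD) improves on direct regression of returns because trajectories pass through common states. We determine what temporal consistency achieves with function approximation, where no state need be seen twice. We assume only that a finite class $\cF$ contains the value function and that returns have variance at most $\sigma^2$. First, for every seminorm of the errors made along a trajectory, the minimax rate of the (capped) squared error from $n$ trajectories is $\kappa\sigma^2\log|\cF|/n$. The \emph{amplification coefficient} $\kappa$ is the best constant in a martingale inequality, and a TD method with a suitable eligibility trace attains the rate. Next, $\kappa$ is at most a universal constant for the largest value error and for the \emph{sum} of all squared advantage errors along a trajectory. Both can therefore be controlled with no dependence on the horizon. Every direct estimator loses a factor of the horizon in advantage estimation, as does least-squares TD($\lambda$) for every $\lambda$. For linear features, a small change to least-squares TD gives a horizon-free advantage bound at the usual computational cost.
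\end{abstract}

\section{Introduction}

A value function can be learned in two ways. One can regress realized returns on the states that preceded them, or one can ask that predictions made at successive times agree. The first approach is called direct or Monte Carlo (MC) estimation. The second is temporal difference (TD) learning \citep{sutton88}. \citet{cr23} explained when the second is better, for lookup tables and in the limit of infinite data. TD gains when trajectories pool at common states. It gains most when the target is an \emph{advantage}, a difference between two values.

That explanation needs states to recur, and in many applications they do not. The state may be a user's history, a patient's chart or a partly written proof. A lookup table then makes TD and MC identical, and any sharing of data must go through a function class. Cheikhi and Russo leave open what temporal consistency is worth in this regime, and how to balance accuracy against statistical efficiency when the representation is learned.

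There is a basic obstacle. The natural measure of inconsistency is the Bellman error, and it cannot be estimated when each state is seen once \citep[Section 11.6]{sb18}. Theory for general classes usually avoids the obstacle by assuming \emph{completeness}: the class is closed under the Bellman operator.

\paragraph{Our Contributions.} We study $n$ independent trajectories of a terminating Markov reward process, and a class $\cF$ of candidate value functions. We assume nothing about completeness, mixing, pooling or crossing. There are three main findings.
\begin{enumerate}
\item One coefficient determines the minimax rate for every seminorm of the errors along a trajectory (Theorem~\ref{thm:main}). The rate is what one would get by driving the cumulative Bellman error down to $\sigma\sqrt{\log|\cF|/n}$, even though that error cannot be estimated. It is always attained by a TD method with an appropriate eligibility trace.
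\item In the worst case, estimating all the advantages along a trajectory is no harder than solving a one-step regression problem. Their total squared error is $O(\sigma^2\log|\cF|/n)$ at any horizon, and so is the largest squared value error (Theorem~\ref{thm:free}). For $d$ linear features, an algorithm using $O(d^2)$ operations per transition obtains the corresponding advantage bound (Theorem~\ref{thm:linear}).
\item This cannot be done without temporal information. With expected horizon $H$ and returns in $\{0,1\}$, every estimator that sees only state--return pairs has worst-case total advantage error $\Omega(\min\{1,H\log|\cF|/n\})$ (Theorem~\ref{thm:direct}).
\end{enumerate}

\paragraph{On realizability and state representation.} The size of the state space enters none of our upper bounds, so the state may encode the whole history. The modeling assumption lies in $\cF$. Our general bounds allow $\cF$ to be misspecified, and they yield a rule for choosing among representations that need not be Markov (Corollary~\ref{cor:rep}).

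\section{Related works}

The closest work is that of \citet{cr23}. Later comparisons of TD and MC treat rare events \citep{cw24}, combinations of the two methods \citep{mq24} and phased updates \citep{ps26}. All of these are tabular. \citet{cr24} show that value-based methods can be inefficient for particular structured families of models. Our lower bound in Theorem~\ref{thm:main} is complementary, since it concerns the worst family of a given size.

With linear or kernel approximation, TD has a detailed finite-sample theory. See \citet{brs18}, \citet{dw22}, \citet{li23} and \citet{kb26}. These bounds mostly concern the mean squared value error, which by Section~\ref{sec:coefficient} cannot separate TD from MC in the worst case. \citet{ollivier18} and \citet{lo21} observed that TD naturally controls the Dirichlet seminorm, which is our advantage error, and we use their identity. Existing rates in that seminorm depend on the discount factor, the mixing time or the conditioning of the features \citep{lo21,lo26}.

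Bounds that avoid polynomial dependence on the horizon are known for linear Markov decision processes \citep{zhang24}, for classes of transition models \citep{wang24}, and in imitation learning \citep{fbm24}. These works assume a model of the dynamics or of the policy. Direct advantage estimation \citep{pan22} regresses the return on a sum of action advantages, which it centers using the known policy. The same centering for random transitions needs the transition kernel, a difficulty noted by \citet{ps26}. We need neither the policy nor the kernel.

Several of our tools are borrowed. General weights on TD errors were studied asymptotically by \citet{ueno11}. Pairwise comparison of value functions appears in \citet{xj21}. Our way of combining comparisons follows \citet{ac11} and \citet{bbs17}. That martingale inequalities have deterministic counterparts is a known principle \citep{acciaio13,bn14}, which has been used in online learning \citep{rs17}. We use it to construct eligibility traces. Hiding latent states in a large observation space is a standard device for lower bounds \citep{foster22,jia24}. We are not aware of earlier versions of the three findings above.

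\section{Problem Formulation}

\subsection{Value function estimation}

A terminating Markov reward process (MRP) has a finite state set $\cS$ and an absorbing state $\emptyset$ that is reachable from every state. A trajectory is $\tau=(S_0,R_1,S_1,\dots,R_T,S_T=\emptyset)$, with $S_0\in\cS$. Given the history $\cH_t$ up to $S_t$, the law of $(R_{t+1},S_{t+1})$ depends only on $S_t$, and rewards have finite variance. The return is $G=\sum_{t=1}^T R_t$ and the value function is $V(s)=\E[G\mid S_0=s]$. All functions of the state are zero at $\emptyset$.

For $\sigma>0$ and $H\in\{1,2,\dots,\infty\}$, let $\cM(\sigma,H)$ be the set of MRPs such that, from every starting state,
\[
\mathrm{Var}(G\mid S_0=s)\le\sigma^2\qquad\text{and}\qquad T\le H\ \text{ almost surely}.
\]
Taking $H=\infty$ removes the second condition. If returns lie in $[0,1]$, one may take $\sigma=1$ at any horizon.

The learner knows $\sigma$ and a finite class $\cF$ of functions on $\cS$, and observes $n$ independent trajectories. The problem is \emph{realizable} if $V\in\cF$. For any function $f$, define the TD error, the Bellman error and the \emph{cumulative Bellman error} by
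\begin{gather*}
\delta_t(f)=f(S_t)-R_{t+1}-f(S_{t+1}),\qquad b_f(s)=\E[\delta_t(f)\mid S_t=s],\\
\beta(f)^2=\E\Big[\Big(\sum_{t<T}|b_f(S_t)|\Big)^2\Big].
\end{gather*}
In particular $\beta(V)=0$. The letter $C$ denotes universal constants.

\subsection{Errors along a trajectory}

A \emph{path} is a real sequence $g=(g_0,\dots,g_{T-1})$ of finite length $T\ge1$, with the convention $g_T=0$. A function $g$ on $\cS$ gives the path $g(\tau)=(g(S_0),\dots,g(S_{T-1}))$. A \emph{path seminorm} $\|\cdot\|$ is an arbitrary choice of one seminorm on $\mathbb{R}^T$ for each $T$. Three examples are
\[
\|g\|_{\rm sum}^2=\sum_{t<T}g_t^2,\qquad \|g\|_{\max}^2=\max_{t<T}g_t^2,\qquad \|g\|_{\adv}^2=\sum_{t<T}(g_t-g_{t+1})^2 .
\]
The loss of $f$ is measured on a fresh trajectory and capped at a level $c$:
\[
L_c(f)=\E_\tau\min\big\{c,\ \|(f-V)(\tau)\|^2\big\}.
\]
A superscript indicates the seminorm when needed. Some cap is necessary, because two candidates may differ by an arbitrary amount at an initial state of probability $1/(2n)$. For $\epsilon^2\le c$, at most a fraction $L_c(f)/\epsilon^2$ of trajectories have error $\epsilon$ or more. Our lower bounds hold with the cap, and hence also without it.

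\subsection{Advantages and treatment effects}

The quantity $R_{t+1}+V(S_{t+1})-V(S_t)$ is the credit due to the transition at time $t$. Actor-critic methods estimate it by substituting $f$ for $V$. The total squared error of these estimates is exactly $\|(f-V)(\tau)\|_\adv^2$.

The same loss controls comparisons with transitions that did not occur. Write $\mathbb{A}_f(s,s')=f(s)-f(s')$, so that $\mathbb{A}_V$ is the advantage in the sense of \citet{cr23}. At each time, let $S'_{t+1}$ be an independent second draw of the successor of $S_t$.

\begin{proposition}\label{prop:sibling}
For every $f$ and $c>0$,
\[
\E\min\Big\{c,\ \sum_{t<T}\big((\mathbb{A}_f-\mathbb{A}_V)(S_{t+1},S'_{t+1})\big)^2\Big\}\le 8L_c^{\adv}(f).
\]
\end{proposition}

For a decision problem, let states alternate between a context $x$ and a pair $(x,a)$. The sum then includes, at every decision, the squared error in the treatment effect $Q(x,a)-Q(x,a')$ of two actions drawn from the logging policy. That policy can be unknown.

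\section{Algorithms}

\subsection{Direct approach: estimation from state--return pairs}

We call an estimator \emph{direct} if it sees each trajectory only through the unordered multiset
\[
\Big\{\Big(S_t,\ \sum_{k>t}R_k\Big):t<T\Big\}.
\]
It may be randomized, use unlimited computation and return a function outside $\cF$. This covers regression of returns on states with any loss or regularizer. When the only reward is terminal, as in our lower bound, it covers first-visit as well as every-visit MC.

\subsection{Indirect approach: TD with a general trace}\label{sec:tournament}

A \emph{trace} is an odd real function $z$ on paths. Along a path $g$ we write $z_t=z(g_0,\dots,g_t)$. The trace of TD($\lambda$) is $z_t=\sum_{k\le t}\lambda^{t-k}g_k$. We also allow nonlinear traces.

To compare $f$ with $f'$ on a trajectory, compute $z_t$ along the path $(f-f')(\tau)/\sigma$ and set
\[
W(f,f')=\frac1{2\sigma}\sum_{t<T}z_t\big(\delta_t(f)+\delta_t(f')\big).
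\]
Positive values are evidence against $f$. Let $W_i$ be this statistic on trajectory $i$. Let $w$ be a positive probability distribution on $\cF$, and let $\psi(x)=\sign(x)\log(1+|x|+x^2/2)$. The estimator is
\begin{equation}\label{eq:estimator}
\hat f\in\argmin_{f\in\cF}\max_{f'\in\cF}\Lambda(f,f'),\qquad
\Lambda(f,f')=\sum_{i=1}^n\psi\Big(\frac{W_i(f,f')}{50}\Big)+\log\frac{w(f')}{w(f)} .
\end{equation}

One trace has a special role. Let $x_t$ be $g_t$ clipped to $[-2,2]$. The \emph{record trace} is
\begin{equation}\label{eq:record}
z_t=\tfrac12\big(x_t+\max\{0,x_0,\dots,x_t\}+\min\{0,x_0,\dots,x_t\}\big).
\end{equation}

\subsection{Linear features: record LSTD}

Let $\phi:\cS\to\mathbb{R}^d$ and write $\phi_t=\phi(S_t)$. Least-squares TD($\lambda$), or LSTD($\lambda$), solves $\sum_{i,t}z_t\delta_t(\theta^\top\phi)=0$ with $z_t=\sum_{k\le t}\lambda^{t-k}\phi_k$ \citep{bb96,boyan02}. At $\lambda=1$ it is least-squares MC. We change only the trace, and add a ridge $\rho\in(0,1]$.

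Start with the matrix $B=\rho I$ and process the trajectories in turn. At the start of each, set $y=0$ and set a threshold $\vartheta=1/n$. At each time $t<T$:
\begin{enumerate}
\item Compute the leverage $\ell=\phi_t^\top B^{-1}\phi_t$.
\item If $\ell\ge\vartheta$, call $t$ a \emph{record} and update $y\leftarrow y+\phi_t$, $B\leftarrow B+\phi_t\phi_t^\top$, $\vartheta\leftarrow\min\{1,4\ell\}$.
\item Set $z_t=\phi_t+y$.
\end{enumerate}
\emph{Record LSTD} returns the solution $\hat\theta$ of $\rho\theta+\sum_{i,t}z_t\delta_t(\theta^\top\phi)=0$. It takes $O(d^2)$ operations per transition and one linear solve, and it does not use $\sigma$.

\section{Intuition: the gain and the size of a trace}

Define the \emph{gain} of a trace on a path by
\[
\Gamma(g)=\sum_{t<T}z_t(g_t-g_{t+1}).
\]
Suppose we compare a wrong candidate $f$ with the truth, so that $g=(f-V)(\tau)$. Then
\[
\sum_{t<T}z_t\delta_t(f)=\Gamma(g)+\sum_{t<T}z_t\delta_t(V).
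\]
The gain is the signal, and it is a deterministic function of the path. The last sum is noise with mean zero. Its variance is at most $\sigma^2\,\E\max_t z_t^2$, however long the trajectory (Lemma~\ref{lem:noise}). A good trace should therefore have a gain that dominates both the loss and its own squared size.

Neither classical trace does this for advantages. The TD(0) trace $z_t=g_t$ has gain $\frac12g_0^2+\frac12\|g\|_\adv^2$. But a path that rises and falls slowly has a small gain and a large maximum. The MC trace $z_t=g_0+\dots+g_t$ detects such a path, but it can be $T$ times larger than the path itself.

The two running extremes in \eqref{eq:record} add a multiple of $\|g\|_{\max}^2$ to the gain of TD(0), and they at most double its size. In effect, predictions are checked against each other at every step. They are checked against the realized return only when the disagreement between the candidates sets a new record. Record LSTD does the same, with leverage in place of disagreement.

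\section{Value estimation and the amplification coefficient}\label{sec:coefficient}

Fix a path seminorm and a horizon $H\le\infty$.

\begin{definition}[Amplification coefficient]
The amplification coefficient is the least $\kappa\in[0,\infty]$ such that
\[
\E\|(f-V)(\tau)\|^2\le\kappa\,\beta(f)^2
\]
for every MRP with $T\le H$ and every function $f$.
\end{definition}

The number $-b_f(S_t)$ is the drift of the process $(f-V)(S_t)$. So $\kappa$ measures how large a process that ends at zero can be, relative to its total absolute drift. Its definition involves no data and no function class.

Let $\mathcal R_n(d)$ be the minimax risk for classes of at most $2^d$ functions:
\[
\mathcal R_n(d)=\sup_{\cS,\ |\cF|\le2^d}\ \inf_{\hat f}\ \sup_{\text{MRP in }\cM(\sigma,H),\ V\in\cF}\ \E L_{\kappa\sigma^2}(\hat f).
\]
The infimum is over all estimators that use the $n$ full trajectories.

\begin{theorem}\label{thm:main}
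Suppose $0<\kappa<\infty$.
\begin{enumerate}
\item[(a)] There is a trace, depending only on the seminorm and $H$, with the following property. For every MRP in $\cM(\sigma,H)$ and all $\cF$, $w$, $n$ and $\alpha\in(0,1)$, the estimator \eqref{eq:estimator} satisfies, with probability at least $1-\alpha$,
\[
L_{\kappa\sigma^2}(\hat f)\le C\kappa\,\min_{f\in\cF}\Big\{\beta(f)^2+\frac{\sigma^2}{n}\log\frac1{\alpha\,w(f)}\Big\}.
\]
\item[(b)] For every integer $d\ge1$,
\[
\frac{\kappa\sigma^2d}{64}\le\liminf_{n\to\infty}n\,\mathcal R_n(d)\le\sup_{n}\,n\,\mathcal R_n(d)\le C\kappa\sigma^2d .
\]
\end{enumerate}
If $\kappa=\infty$, then $n\mathcal R_n(d)\to\infty$ for any fixed positive cap in the loss.
\end{theorem}

A function with $\beta(f)^2\le\sigma^2\log|\cF|/n$ would have loss at most $\kappa\sigma^2\log|\cF|/n$, by the definition of $\kappa$. The data cannot certify that a function has this property. Part (a) obtains its consequence anyway, for any seminorm chosen in advance. The lower bound in (b) uses $2^d$ fully specified models that share one known transition kernel. In the worst case, then, a list of candidate value functions is as useful as an equally long list of candidate models.

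The coefficient is often easy to evaluate. For $p\ge1$, let $\|g\|_{p\text{-var}}$ be the maximum of $(\sum_j|g_{t_j}-g_{t_{j-1}}|^p)^{1/p}$ over all $0\le t_0<\dots<t_k\le T$. It measures the error in the credit given to segments of a trajectory, with the segments chosen in hindsight.

\begin{proposition}\label{prop:examples}
The amplification coefficients satisfy the following, where $C_p$ depends only on $p$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Seminorm & $\|\cdot\|_{\rm sum}$ & $\|\cdot\|_{\max}$ & $\|\cdot\|_{\adv}$ & $\|\cdot\|_{p\text{-}\mathrm{var}}$, $p>2$\\
\midrule
Coefficient & $\kappa=H$ & $1\le\kappa\le4$ & $1\le\kappa\le2$ & $1\le\kappa\le C_p$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

The first entry corresponds to the usual mean squared error. When returns and candidates lie in $[0,1]$ and $V\in\cF$, least-squares MC already attains the rate $H\log|\cF|/n$ for it. This follows from Bernstein's inequality, since the excess squared loss of a trajectory is bounded by $H$ and has second moment at most $4H$ times its mean. A worst-case benefit of temporal consistency must be sought in other losses.

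\section{Horizon removal in advantage estimation}

\paragraph{The error of TD with the record trace does not depend on the horizon.} The trace in Theorem~\ref{thm:main} comes from a duality argument. For values and advantages it can be replaced by the explicit trace \eqref{eq:record}.

\begin{theorem}\label{thm:free}
Run \eqref{eq:estimator} with the record trace on any MRP in $\cM(\sigma,\infty)$, and let $e=\hat f-V$. With probability at least $1-\alpha$,
\[
\E_\tau\min\Big\{\sigma^2,\ \max_{t<T}e(S_t)^2+\sum_{t<T}\big(e(S_t)-e(S_{t+1})\big)^2\Big\}
\le C\min_{f\in\cF}\Big\{\beta(f)^2+\frac{\sigma^2}{n}\log\frac1{\alpha\,w(f)}\Big\}.
\]
If $V\in\cF$ and $w$ is uniform, the right side is $C\sigma^2\log(|\cF|/\alpha)/n$.
\end{theorem}

The next result needs no search over a class. It has no dependence on the horizon, not even a logarithmic one, and none on the conditioning of the features.

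\begin{theorem}\label{thm:linear}
Suppose the MRP is in $\cM(\sigma,\infty)$, $\|\phi(s)\|_2\le1$ for all $s$, and $V=\theta_*^\top\phi$. Record LSTD is well defined, and
\[
\E L^{\adv}_{\sigma^2}(\hat\theta^\top\phi)\le C\,\frac{\sigma^2d\log(2n/\rho)+\rho\|\theta_*\|_2^2}{n}.
\]
\end{theorem}

\paragraph{The error of every direct estimator scales with the horizon.} The following bound is information-theoretic and holds at every sample size.

\begin{theorem}\label{thm:direct}
For all integers $n,d\ge1$ and $H\ge34$, there are a finite set $\cS$ and a class $\cF$ of $2^d$ functions from $\cS$ to $[0,1]$ with the following property. Every direct estimator satisfies
\[
\E L_1^{\adv}(\hat f)\ge\frac1C\min\Big\{1,\frac{Hd}{n}\Big\}
\]
on some MRP that has $V\in\cF$, has a single terminal reward in $\{0,1\}$, and has $\E[T\mid S_0=s]\le H$ for all $s$.
\end{theorem}

On these same problems, Theorem~\ref{thm:free} gives expected error at most $Cd/n$. To reach a small error $\epsilon$, TD needs $O(d/\epsilon)$ trajectories and a direct estimator needs $\Omega(Hd/\epsilon)$.

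In the hard instance the value follows a random walk, and some of its moves pass through a marker state. The candidates disagree on whether a marker announces a move up or a move down. The order of the states settles this immediately. Their counts almost never do, because a walk crosses each edge nearly equally often in the two directions.

\paragraph{Classical traces are not enough.} No choice of $\lambda$ based on the horizon can replace the records.

\begin{proposition}\label{prop:lambda}
For every $\lambda\in[0,1]$ and every $H$ divisible by $4$, there are an MRP in $\cM(\sigma,H)$ and a single feature whose span contains $V$, such that LSTD($\lambda$) satisfies
\[
\liminf_{n\to\infty}n\,\E L^{\adv}_{\sigma^2}(\hat\theta\phi)\ge H\sigma^2/8 .
\]
\end{proposition}

\paragraph{Learning the representation.} Let $\mathcal X$ be a finite family of representations $\chi:\cS\to\{1,\dots,k_\chi\}$. Let $\beta(\chi)$ be the least value of $\beta(f)$ over $[0,1]$-valued functions $f$ of $\chi$.

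\begin{corollary}\label{cor:rep}
Suppose returns lie in $[0,1]$ and $T\le H<\infty$. For a suitable choice of $\cF$ and $w$, with probability at least $1-\alpha$, the loss in Theorem~\ref{thm:free} with $\sigma=1$ is at most
\[
C\min_{\chi\in\mathcal X}\Big\{\beta(\chi)^2+\frac{k_\chi\log(2nH)+\log(|\mathcal X|/\alpha)}{n}\Big\}.
\]
\end{corollary}

The first term is the price of forgetting and the second is the price of remembering. The estimator balances them without knowing $\beta(\chi)$. The first term vanishes whenever $V$ is a function of $\chi$, even if $\chi(S_t)$ is not a Markov chain. The horizon appears only through the discretization of the values.

\section{Open questions}

The estimator \eqref{eq:estimator} compares all pairs of candidates. Can its guarantee be obtained from a few calls to a regression routine, as Theorem~\ref{thm:linear} suggests for linear classes? Theorem~\ref{thm:main} describes the worst class and the worst dynamics. A finer theory would recover the pooling coefficient of \citet{cr23} when $\cF$ is a lookup table. It might also replace $\beta$, which can grow with the horizon for a fixed approximate representation, by a smaller measure of approximation error. Finally, all our errors are measured under the policy that generated the data. We do not know how much of the benefit survives a change of policy.

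\appendix
\section{Proofs}

We first prove two martingale lemmas and a guarantee for any trace with a large enough gain. The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:free} then reduce to constructing such traces. Since $\cS$ is finite, $T$ has geometric tails, and all the martingale sums below converge in $L^2$. We often use the identity
\begin{equation}\label{eq:square}
\sum_{t=0}^{T}(x_t-x_{t-1})x_t=\frac12x_T^2+\frac12\sum_{t=0}^{T}(x_t-x_{t-1})^2\qquad\text{when }x_{-1}=0 .
\end{equation}

\subsection{Martingale lemmas}

The first lemma is a standard argument from the theory of martingales of bounded mean oscillation \citep{garsia73}.

\begin{lemma}\label{lem:noise}
In an MRP in $\cM(\sigma,\infty)$, let $X_t\ge0$ be $\cH_t$-measurable. Then
\[
\E\sum_{t<T}X_t\,\delta_t(V)^2\le\sigma^2\,\E\max_{t<T}X_t .
\]
\end{lemma}

\begin{proof}
The $\delta_t(V)$ are martingale differences, and $\sum_{k\le t<T}\delta_t(V)=V(S_k)-\sum_{t>k}R_t$. Hence $\E[\sum_{k\le t<T}\delta_t(V)^2\mid\cH_k]\le\sigma^2$. Let $X_t^*=\max_{k\le t}X_k$ and $X_{-1}^*=0$. Then
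\[
\sum_{t<T}X_t\delta_t(V)^2\le\sum_{k<T}(X_k^*-X_{k-1}^*)\sum_{k\le t<T}\delta_t(V)^2 .
\]
Condition the $k$th term on $\cH_k$ and sum over $k$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $e_t=(f-V)(S_t)$, $b_t=b_f(S_t)$ and $\nu_t=e_t-e_{t+1}-b_t$. The $\nu_t$ are martingale differences, and
\[
\delta_t(f)=\delta_t(V)+\nu_t+b_t,\qquad \E\sum_{t<T}\nu_t^2\le\beta(f)^2,\qquad |e_t|\le\E\Big[\sum_{k<T}|b_k|\ \Big|\ \cH_t\Big].
\]
\end{lemma}

\begin{proof}
We have $\delta_t(f)-\delta_t(V)=e_t-e_{t+1}$, which has conditional mean $b_t$. This gives the martingale property and the first identity. Telescoping gives $\sum_tb_t=e_0-\sum_t\nu_t$. The terms on the right are orthogonal, so $\E\sum_t\nu_t^2\le\E(\sum_tb_t)^2\le\beta(f)^2$. Telescoping from time $t$ gives $e_t=\E[\sum_{t\le k<T}b_k\mid\cH_t]$, and hence the last bound.
\end{proof}

\subsection{Admissible traces}

\begin{definition}
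A trace is \emph{$K$-admissible} if $|z|\le2$ and, on every path of length at most $H$,
\[
\Gamma(g)\ge\tfrac14\max_{t<T}z_t^2\qquad\text{and}\qquad\Gamma(g)\ge\min\{1,\|g\|^2/K\}.
\]
\end{definition}

\begin{proposition}\label{prop:master}
Use a $K$-admissible trace in \eqref{eq:estimator}, on an MRP in $\cM(\sigma,H)$. For each fixed $f^*\in\cF$, with probability at least $1-\alpha$,
\[
L_{K\sigma^2}(\hat f)\le(160K+2\kappa)\,\beta(f^*)^2+\frac{1600K\sigma^2}{n}\log\frac1{\alpha\,w(f^*)} .
\]
\end{proposition}

\begin{proof}
By scaling, take $\sigma=1$, and write $\beta=\beta(f^*)$. Fix $f\in\cF$. Let $h=(f-f^*)(\tau)$, and let $z_t$ be the trace along $h$. Put $q=\min\{1,\Gamma(h)\}$ and $Q=Q(f)=\E q$. Admissibility gives $\max_tz_t^2\le4q$. Since $\delta_t(f)=\delta_t(f^*)+h_t-h_{t+1}$,
\[
W(f,f^*)=\sum_{t<T}z_t\delta_t(f^*)+\frac{\Gamma(h)}2\ \ge\ U:=\sum_{t<T}z_t\big(\delta_t(V)+\nu_t+b_t\big)+\frac q2,
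\]
where $\nu_t$ and $b_t$ come from Lemma~\ref{lem:decomp} applied to $f^*$.

The two martingale sums in $U$ have mean zero. By Cauchy--Schwarz,
\[
\E U\ge Q/2-2\sqrt Q\,\beta\ge Q/4-4\beta^2 .
\]
The four parts of $U$ have $L^2$ norms at most $2\sqrt Q$, $2\beta$, $2\beta$ and $\sqrt Q/2$. The first bound is Lemma~\ref{lem:noise}, the next two use $|z_t|\le2$ and Lemma~\ref{lem:decomp}, and the last uses $0\le q\le1$. Hence $\E U^2\le12.5\,Q+32\beta^2$.

The function $\psi$ is odd and increasing. It satisfies $e^{-\psi(x)}\le1-x+x^2/2$: there is equality for $x\le0$, and for $x\ge0$ we use $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Therefore
\[
\E e^{-\psi(W(f,f^*)/50)}\le1-\frac{\E U}{50}+\frac{\E U^2}{5000}\le\exp\Big(-\frac{Q(f)}{400}+\frac{\beta^2}{10}\Big).
\]
Multiply over the $n$ trajectories, apply Markov's inequality at level $\alpha w(f)$, and take a union bound. With probability at least $1-\alpha$, for all $f\in\cF$,
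\[
\Lambda(f,f^*)\ge\frac{nQ(f)}{400}-r,\qquad r=\frac{n\beta^2}{10}+\log\frac1{\alpha\,w(f^*)} .
\]
Because $z$ and $\psi$ are odd, $\Lambda$ is antisymmetric. So on this event $\max_f\Lambda(f^*,f)\le r$. The definition of $\hat f$ gives $\Lambda(\hat f,f^*)\le r$, and thus $Q(\hat f)\le800r/n$.

Finally, admissibility gives $\min\{K,\|h\|^2\}\le Kq$. By the triangle inequality,
\[
L_K(\hat f)\le2KQ(\hat f)+2\E\|(f^*-V)(\tau)\|^2\le1600Kr/n+2\kappa\beta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bounds.} Part (a) follows from Proposition~\ref{prop:master} and the next lemma, taking $f^*$ to minimize the stated bound. The upper bound in (b) follows by taking $w$ uniform and integrating the tail.

\begin{lemma}\label{lem:duality}
If $0<\kappa<\infty$, there is a $16\kappa$-admissible trace.
\end{lemma}

\begin{proof}
All paths here have length at most $H$. For a real function $y$ on paths, write $y_t=y(g_0,\dots,g_t)$ and
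\[
\Phi(y,g)=\sum_{t<T}y_t(g_t-g_{t+1})-\max_{t<T}y_t^2-\frac{\|g\|^2}{16\kappa}.
\]
This is concave and continuous in $y$, and depends on finitely many of its values. We first find an odd $y$ with $\Phi(y,g)\ge0$ for all $g$, and then make it bounded.

\emph{Step 1: a random path.} Let $\cG$ be a finite set of paths that contains every nonempty prefix of each of its elements. Draw $g$ from a distribution $\mu$ on $\cG$. The prefixes $S_t=(g_0,\dots,g_t)$, followed by $\emptyset$ at time $T$, form a terminating Markov chain. Give it zero rewards, and let $f$ map a prefix to its last entry. Then $(f-V)(\tau)=g$. Write $b_t=b_f(S_t)$ and $\beta=\beta(f)$, and choose
\[
y_t=\tfrac14\sign(b_t)\sum_{k\le t}|b_k| .
\]
This is a function of the prefix, and we set $y=0$ on prefixes of probability zero. Then
\[
\E\sum_{t<T}y_t(g_t-g_{t+1})=\E\sum_{t<T}y_tb_t=\frac14\E\sum_{k\le t<T}|b_k||b_t|\ge\frac{\beta^2}8 .
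\]
Also $\E\max_ty_t^2\le\beta^2/16$, and $\E\|g\|^2\le\kappa\beta^2$ by the definition of $\kappa$. Hence $\E_\mu\Phi(y,g)\ge0$.

\emph{Step 2: finitely many paths.} The map $(y,\mu)\mapsto\E_\mu\Phi(y,g)$ is continuous, concave in $y\in\mathbb{R}^{\cG}$, and linear in $\mu$, which ranges over a compact simplex. The minimax theorem and Step 1 give $\sup_y\min_{g\in\cG}\Phi(y,g)\ge0$.

Put $r(g)=\sum_{t<T}|g_t-g_{t+1}|$. With $m=\max_t|y_t|$ we have $\Phi(y,g)\le m\,r(g)-m^2$. So the minimum over $\cG$ tends to $-\infty$ as $\|y\|_\infty\to\infty$, and the supremum is attained. The same inequality shows that $\Phi(y,g)\ge0$ forces $|y(g)|\le r(g)$.

\emph{Step 3: all paths.} The product $\prod_g[-r(g),r(g)]$ over all paths is compact. Its subsets $\{y:\Phi(y,g)\ge0\}$ are closed. Any finitely many of them intersect, by Step 2 with $y$ extended by zero outside $\cG$. So some $y$ lies in all of them. The function $g\mapsto-y(-g)$ does too. By concavity so does the average of the two, which is odd. Call this average $y$.

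\emph{Step 4: truncation.} Along a path, let $u$ be the first time with $|y_u|>1$. Put $z_t=y_t$ for $t<u$. For $t\ge u$ put
\[
z_t=\zeta:=\Big(1-\frac1{|y_u|}\Big)y_{u-1}+\frac{y_u}{|y_u|},\qquad y_{-1}=0 .
\]
This defines a trace with $|z|\le2$. If there is no such $u$, both conditions on the gain follow from $\Phi(y,g)\ge0$.

Otherwise $\Gamma(g)=F(\zeta)$, where $F(x)=\sum_{t<u}y_t(g_t-g_{t+1})+xg_u$. The number $F(y_u)$ is the gain of $y$ on the path $(g_0,\dots,g_u)$, so it is at least $y_u^2$. The number $F(y_{u-1})$ is the gain of $y$ on $(g_0,\dots,g_{u-1})$, or zero if $u=0$, so it is nonnegative. Since $F$ is affine, $\Gamma(g)\ge|y_u|>1$. This implies both conditions.
\end{proof}

\paragraph{Lower bound.} Fix a cap $c>0$, a terminating chain with $T\le H$, and a function $g$ on its states. Let $b(s)=\E[g(S_0)-g(S_1)\mid S_0=s]$ and $\beta^2=\E(\sum_t|b(S_t)|)^2$. If $\beta=0$ then $g(\tau)=0$ almost surely, so $\kappa$ is the supremum of $\E\|g(\tau)\|^2/\beta^2$ over such choices with $\beta>0$. It therefore suffices, whether or not $\kappa$ is finite, to prove
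\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}n\mathcal R_n(d)\ge\frac{\sigma^2d}{64}\cdot\frac{\E\|g(\tau)\|^2}{\beta^2}.
\end{equation}
We place the available reward noise where it best conceals $b$.

Let $X(s)=\E[\sum_t|b(S_t)|\mid S_0=s]$ and $X_t^*=\max_{k\le t}X(S_k)$. The pair $(S_t,X_t^*)$ is a finite Markov chain on states $(s,x)$ with $x\ge X(s)$. Take $d$ disjoint copies of it and start in a uniformly random copy. For $v\in\{\pm1\}^d$, let the reward at $(s,x)$ in copy $j$ be independent of the next state, with law
\[
\mathcal N\Big(v_j\epsilon\,b(s),\ \frac{\sigma^2|b(s)|}{2x}\Big),\qquad \epsilon^2=\frac{\sigma^2d}{16n\beta^2}.
\]
The reward is zero if $b(s)=0$. The value function on copy $j$ is $v_j\epsilon g$, and we let $\cF$ consist of these $2^d$ functions.

The coordinate $x$ never decreases. So from any state $(s,x)$ with $x>0$, the expected sum of the reward variances is at most $\sigma^2X(s)/(2x)\le\sigma^2/2$. It is zero if $x=0$. The variance of the return is thus at most $\sigma^2/2+O(\epsilon^2)$, and all these MRPs lie in $\cM(\sigma,H)$ for large $n$.

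Doob's inequality gives $\E\max_tX(S_t)^2\le4\beta^2$. When one sign $v_j$ is flipped, the Kullback--Leibler divergence between the laws of the data is therefore
\[
\frac nd\cdot\frac{4\epsilon^2}{\sigma^2}\,\E\sum_{t<T}|b(S_t)|X_t^*\le\frac{8n\epsilon^2\beta^2}{d\sigma^2}=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\ell_j^\pm(f)=\E\min\{c,\|(f\mp\epsilon g)(\tau)\|^2\}$ for a trajectory in copy $j$. The transitions do not depend on $v$, so $L_c(f)=d^{-1}\sum_j\ell_j^{v_j}(f)$. By the triangle inequality,
\[
\ell_j^+(f)+\ell_j^-(f)\ge\Delta:=\E\min\{c,\epsilon^2\|g(\tau)\|^2\}\qquad\text{for every }f.
\]
Integrate this against the minimum of the two data laws, which has mass at least $1/2$. For any estimator, the average of $\E\ell_j^{v_j}(\hat f)$ over $v_j=\pm1$ is then at least $\Delta/4$. Averaging over $j$ and the other signs gives $\mathcal R_n(d)\ge\Delta/4$. By monotone convergence, $\Delta/\epsilon^2\to\E\|g(\tau)\|^2$, which proves \eqref{eq:lower}. \qed

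\subsection{Proof of Proposition~\ref{prop:examples}}

Use the notation of Lemma~\ref{lem:decomp}, with $\beta=\beta(f)$. Jensen's inequality gives $\E e_t^2\le\beta^2$ for each $t$, so $\E\|e\|_{\rm sum}^2\le H\beta^2$. Doob's inequality gives $\E\|e\|_{\max}^2\le4\beta^2$. Orthogonality gives $\E\|e\|_\adv^2=\E\sum_tb_t^2+\E\sum_t\nu_t^2\le2\beta^2$.

The $p$-variation of $e$ is at most $\sum_t|b_t|$ plus the $p$-variation of the martingale $\sum_{k<t}\nu_k$. For $p>2$, the inequality of \citet{lepingle76} bounds the $L^2$ norm of the $p$-variation of a martingale by a constant, depending on $p$, times the $L^2$ norm of its limit. This gives the last upper bound.

For the lower bounds, take a deterministic chain with $e=(1,\dots,1)$ of any finite length $T\le H$. Then $\beta=1$, $\|e\|_{\rm sum}^2=T$, and the other three seminorms equal $1$. \qed

\subsection{Proof of Theorem~\ref{thm:free} and Corollary~\ref{cor:rep}}

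Let $\|g\|^2=\|g\|_{\max}^2+\|g\|_\adv^2$. By Proposition~\ref{prop:examples}, its coefficient is at most $6$ for $H=\infty$. By Proposition~\ref{prop:master}, it suffices to show that the record trace is $4$-admissible.

Write $z_t=(x_t+M_t+m_t)/2$, where $M_t\ge0$ and $m_t\le0$ are the running extremes in \eqref{eq:record}. This function of the path is odd, and $|z_t|\le\|x\|_{\max}\le2$. Set all sequences to zero at time $-1$, and extend them to time $T$ using $g_T=0$. Summation by parts gives
\[
\Gamma(g)=\sum_{t=0}^T(z_t-z_{t-1})g_t\ge\sum_{t=0}^T(z_t-z_{t-1})x_t .
\]
The inequality holds because $z_t\ge z_{t-1}$ when $g_t>2$, and $z_t\le z_{t-1}$ when $g_t<-2$. Whenever $M_t$ changes it equals $x_t$, and the same is true of $m_t$. Applying \eqref{eq:square} to each of $x$, $M$ and $m$,
\[
\Gamma(g)\ge\tfrac14\big(\|x\|_\adv^2+M_T^2+m_T^2\big)\ge\tfrac14\|x\|^2\ge\tfrac14\max_tz_t^2 .
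\]
If no entry was clipped, then $x=g$. Otherwise $\|x\|^2\ge4$. In both cases $\Gamma(g)\ge\min\{1,\|g\|^2/4\}$. This proves the theorem.

For the corollary, let $\cF$ contain all functions of some $\chi\in\mathcal X$ with values in $\{0,1/(nH),\dots,1\}$. Let $w$ be the law obtained by drawing $\chi$ uniformly and then drawing its $k_\chi$ values uniformly. Rounding a function to this grid changes each Bellman error by at most $2/(nH)$, so it changes $\beta$ by at most $2/n$. Apply the theorem to the rounded minimizer for each $\chi$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Write $\|u\|_B^2=u^\top Bu$. Let $B$ be the final matrix and $D=\log\det(B/\rho)$. Let $E_i(u)=\|(u^\top\phi)(\tau_i)\|_\adv^2$.

\emph{Step 1: the error on the data.} Put $A=\rho I+\sum_{i,t}z_t(\phi_t-\phi_{t+1})^\top$ and $\eta=\sum_{i,t}z_t\delta_t(V)$. A record at time $k$ contributes $\phi_k\sum_{t\ge k}(\phi_t-\phi_{t+1})^\top=\phi_k\phi_k^\top$ to $A$ through $y$. Together with \eqref{eq:square}, this gives
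\[
u^\top Au\ge\|u\|_B^2+\frac12\sum_iE_i(u)\qquad\text{for all }u .
\]
So $A$ is invertible. The error $\hat u=\hat\theta-\theta_*$ satisfies $A\hat u=-\eta-\rho\theta_*$. By Cauchy--Schwarz and $B\succeq\rho I$,
\begin{equation}\label{eq:insample}
\sum_iE_i(\hat u)\le\frac12\|\eta+\rho\theta_*\|_{B^{-1}}^2\le\|\eta\|_{B^{-1}}^2+\rho\|\theta_*\|_2^2 .
\end{equation}

\emph{Step 2: the noise.} Within a trajectory, let $B_t$ be the matrix after the update at time $t$. Both $B_t$ and $z_t$ are known before $\delta_t(V)$ is drawn. Adding $z_t\delta_t(V)$ to a partial sum of $\eta$ therefore increases its expected squared $B_t^{-1}$-norm by $\E[\|z_t\|_{B_t^{-1}}^2\delta_t(V)^2]$. Updating the matrix can only decrease the norm. Sum over all steps, using Fatou's lemma, and apply Lemma~\ref{lem:noise} to each trajectory conditionally on the earlier ones:
\[
\E\|\eta\|_{B^{-1}}^2\le\sigma^2\,\E\sum_{i=1}^n\max_t\|z_t\|_{B_t^{-1}}^2 .
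\]

Call a record \emph{small} if its leverage is below $1$, and \emph{large} otherwise. In one trajectory the threshold never decreases, small records come first, and their leverages grow by a factor of at least $4$ each time. Let $a$ be the leverage of the last small record, or $0$ if there is none. Let $N$ be the number of large records. We bound the three parts of $z_t$ in the $B_t^{-1}$-norm.
\begin{itemize}
\item The squared norm of $\phi_t$ is at most the current threshold. This is clear if $t$ is not a record, and at a record it equals $\ell/(1+\ell)\le\min\{1,4\ell\}$. The threshold is at most $1/n+4a+N$.
\item The sum of the small records has norm at most $2\sqrt a$, by a geometric series.
\item The sum of the large records has squared norm at most $N$. Indeed, $(\sum_ku^\top\phi_k)^2\le N\|u\|_{B_t}^2$ for all $u$, where $k$ runs over the large records so far.
\end{itemize}
Hence $\max_t\|z_t\|_{B_t^{-1}}^2\le3/n+24(a+N)$. A record multiplies $\det B$ by $1+\ell$, so this trajectory increases $\log\det B$ by at least $(a+N)\log2$. Summing over trajectories,
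\begin{equation}\label{eq:eta}
\E\|\eta\|_{B^{-1}}^2\le\sigma^2(3+35\,\E D).
\end{equation}

\emph{Step 3: the determinant.} Each trajectory has at most $n$ small records, since their leverages lie in $[1/n,1)$ and grow by factors of $4$. There are at most $D/\log2\le2D$ large records in total. Put $s=D/d$. Bounding the determinant by the trace gives
\[
e^s\le1+\frac{n^2+2s}{\rho}\le\frac{2n^2}{\rho}(1+s)\le\frac{4n^2}{\rho}e^{s/2}.
\]
Therefore $D\le4d\log(2n/\rho)$.

\emph{Step 4: a fresh trajectory.} We use the following Vapnik--Chervonenkis inequality \citep{ast93}. If a class of events cuts out at most $\Pi$ subsets of any $2n$ points, and $P_n$ is the empirical measure of $n$ draws from $P$, then
\[
\PP\big(P(F)-P_n(F)>\epsilon\sqrt{P(F)}\text{ for some event }F\text{ in the class}\big)\le4\Pi e^{-n\epsilon^2/4}.
\]
Outside this event, $P(F)\le2P_n(F)+\epsilon^2$ for all $F$. Integrating the tail gives $\E\sup_F(P(F)-2P_n(F))\le4(1+\log4\Pi)/n$.

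For the analysis only, attach to each trajectory a vector $\zeta=\sum_{t<T}\gamma_t(\phi_t-\phi_{t+1})$ with independent standard normal $\gamma_t$. Attach also an independent $Y\ge0$ with $Y^2$ uniform on $[0,\sigma^2]$. Let $F_u=\{|u^\top\zeta|>Y\}$. Each $F_u$ is a union of two half-spaces in $\mathbb{R}^{d+1}$, so $\log\Pi\le Cd\log(2n)$ by Sauer's lemma.

Write $E(u)=\|(u^\top\phi)(\tau)\|_\adv^2$. Given $\tau$, the event $F_u$ has probability $\E\min\{1,\gamma^2E(u)/\sigma^2\}$, with $\gamma$ standard normal. Since $\E\min\{1,\gamma^2\}\ge1/2$,
\[
\tfrac12\min\{\sigma^2,E(u)\}\le\sigma^2\,\PP(F_u\mid\tau)\le E(u).
\]
The vector $\hat u$ does not depend on the attached variables. Therefore
\[
\E L_{\sigma^2}^\adv(\hat\theta^\top\phi)\le2\sigma^2\,\E P(F_{\hat u})\le\frac4n\,\E\sum_iE_i(\hat u)+\frac{C\sigma^2d\log(2n)}n .
\]
Combine this with \eqref{eq:insample}, \eqref{eq:eta} and Step 3. \qed

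\subsection{Proof of Theorem~\ref{thm:direct}}

Let $m=\lfloor\sqrt{(H-2)/2}\rfloor$, so that $m\ge4$ and $2m^2+2\le H\le4m^2$. Let $p=\min\{1/d,\,m^2/(10n)\}$. It suffices to prove a lower bound of order $dp$.

\emph{Step 1: a latent chain for each $v\in\{\pm1\}^d$.} With probability $1-dp$, the trajectory consists of one idle state and reward zero. Otherwise it has a type $j\in\{1,\dots,d\}$, each with probability $p$. It then draws a uniform sign $\xi$ and an independent delay $J$ with
\[
\PP(J=k)=\pi_k:=\frac2{m+1}\sin^2\frac{\pi k}{m+1},\qquad k=1,\dots,m .
\]
It runs a simple random walk on $\{-m,\dots,m\}$ from $0$. From position $m$ it terminates with reward $Y=1$, and from $-m$ with reward $Y=0$.

For $e=1,\dots,m$, call $\{e-1,e\}$ edge $e$. Consider the crossings of edge $e$ in the direction $v_j\xi$. The first $J$ of them take one step. Each later one takes two steps, passing through a \emph{marker} state. All other moves take one step.

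Each state has a \emph{label}. It is ``idle'', or $(j,k)$ at position $k$, or $(j,e,\xi)$ at a marker on edge $e$. The latent state consists of the label, $\xi$, $J$, and the number of crossings of each edge in the direction $v_j\xi$, capped at $J$. This gives a Markov chain on a finite set $\mathcal Z$ that does not depend on $v$. Its expected remaining length is always at most $2m^2+2$.

A marker has the value of the position it leads to. So the value function depends only on the label:
\[
f_v(\text{idle})=0,\qquad f_v(j,k)=\frac{k+m}{2m},\qquad f_v(j,e,\xi)=f_v(j,e-1)+\frac{\mathbf 1\{v_j\xi=1\}}{2m}.
\]

\emph{Step 2: unordered labels reveal little about $v$.} Let $N_e$ be the number of downward crossings of edge $e$. The number of upward crossings is $N_e+Y$. So the number of markers on edge $e$ is
\[
\max\{0,N_e-J'\},\qquad J'=J-Y\,\mathbf 1\{v_j\xi=1\}.
\]
The same $J'$ serves for all edges. Thus the reward and the multiset of labels are a fixed function of the type, the walk, $\xi$ and $J'$. The law of the first three does not depend on $v$. Given them, flipping $v_j$ matters only for type $j$, where it shifts the law of $J'$ by at most one.

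The Hellinger affinity of two laws $P,P'$ is $\int\sqrt{dP\,dP'}$. For the law of $J$ and its shift by one, it equals
\[
\sum_{k=1}^{m-1}\sqrt{\pi_k\pi_{k+1}}=\cos\frac{\pi}{m+1}\ge1-\frac5{m^2},
\]
by the identity $\sin(x-y)+\sin(x+y)=2\sin x\cos y$. Affinity is multiplicative over independent samples and does not decrease when a function is applied. So the $n$ rewards and label multisets have affinity at least $(1-5p/m^2)^n\ge1/2$ under a flip of $v_j$. By Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$, any randomized guess of $v_j$ from these data is wrong with probability at least $1/16$ when $v$ is uniform.

\emph{Step 3: hiding everything but the label.} Let $\cS=\mathcal Z\times\{1,\dots,M\}$, with labels inherited from $\mathcal Z$. Let $\cF$ consist of the $2^d$ functions $f_v$ of the label. Let $\Pi$ be a uniformly random permutation of $\cS$ that preserves labels. Display each visit to a latent state $z$ as $\Pi(z,U)$, with a fresh uniform $U\in\{1,\dots,M\}$. For each $(v,\Pi)$ this is an MRP on $\cS$ with value function $f_v$, and it meets the conditions of the theorem.

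Compare this with an \emph{ideal experiment}, in which each visit is displayed as an independent uniform element of $\cS$ with the right label. Condition on $v$ and on the $n+1$ latent trajectories used for training and evaluation. Suppose they contain $N$ visits in total. In either experiment, a displayed state repeats with probability at most $N^2/M$. Given no repetition, the displayed states are in both cases uniform among distinct states with the prescribed labels.

The total variation distance between the experiments is therefore at most $\E\min\{1,N^2/M\}$. This tends to zero as $M\to\infty$, and does not depend on the estimator. The loss is bounded by $1$. It thus suffices to prove a lower bound in the ideal experiment that is independent of $M$, and then take $M$ large. In that experiment, the output $\hat f$ of a direct estimator is a randomized function of the data in Step 2.

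\emph{Step 4: the loss.} Fix $(j,e,\xi)$. Let $X$ and $X'$ be independent uniform states with labels $(j,e,\xi)$ and $(j,e-1)$. The true difference $V(X)-V(X')$ is $0$ or $1/(2m)$, according to $v_j$. Comparing $\hat f(X)-\hat f(X')$ with $1/(4m)$ gives a guess of $v_j$. By Step 2, for uniform $v$,
\begin{equation}\label{eq:mistake}
\PP\Big(\big|(\hat f-V)(X)-(\hat f-V)(X')\big|\ge\frac1{4m}\Big)\ge\frac1{16}.
\end{equation}

On the evaluation trajectory, each marker on edge $e$ is immediately preceded or followed by position $e-1$. Select that transition for the first $m$ markers on each edge $e\le m/2$. This selects at most $m^2$ distinct transitions. So the capped advantage error is at least $1/(16m^2)$ times the number of selected transitions whose error is $1/(4m)$ or more. Given the latent evaluation trajectory, the two states in a selected transition are distributed as $X$ and $X'$, independently of $\hat f$.

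It remains to count markers. Let $e\le m/2$. The walk reaches $e$ with probability $m/(m+e)\ge1/2$. From either endpoint of edge $e$, it reaches the other before termination with probability at least $1-2/m$. Hence
\[
\PP(N_e\ge2m)\ge\tfrac12(1-2/m)^{4m}\ge2^{-17}.
\]
Since $J'\le m$, edge $e$ has at least $m$ markers on this event. For every $v$, the expected number of selected markers with label $(j,e,\xi)$ is thus at least $2^{-17}pm/2$. Summing over labels and using \eqref{eq:mistake}, the average loss in the ideal experiment is at least
\[
\frac1{16m^2}\cdot2d\Big\lfloor\frac m2\Big\rfloor\cdot\frac{2^{-17}pm}{2}\cdot\frac1{16}\ge2^{-27}dp .
\]
For large $M$, the average loss over $(v,\Pi)$ in the real experiment is at least half of this. Some pair $(v,\Pi)$ does at least as badly as the average. \qed

\subsection{Proof of Proposition~\ref{prop:lambda}}

Let $H=4m$ and take a deterministic chain with states $0,\dots,H-1$. We choose the trace first. Let $(a_0,\dots,a_{H-1})$ consist of $m$ copies of $(1,0)$ followed by $m$ copies of $(-1,0)$, and let $a_H=0$. Put $z_{-1}=0$, $z_t=a_0+\dots+a_t$ and $\phi_t=z_t-\lambda z_{t-1}$. Then $z$ is the LSTD($\lambda$) trace of $\phi$, we have $\phi_H=0$, and $\phi_t-\phi_{t+1}=\lambda a_t-a_{t+1}$. By \eqref{eq:square} and $a_ta_{t+1}=0$,
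\[
\sum_{t<H}z_t(\phi_t-\phi_{t+1})=(1+\lambda)m,\qquad\|\phi\|_\adv^2=2m\lambda^2+2m-1\ge\frac m2(1+\lambda)^2 .
\]
Let the only nonzero reward be uniform on $\{\pm\sigma\}$, received on leaving state $2m-1$, where $z_t=m$. Then $V=0$. If $\bar R$ is the sample mean of this reward, then $\hat\theta=\bar R/(1+\lambda)$, and so $\|\hat\theta\phi\|_\adv^2\ge m\bar R^2/2$. The central limit theorem and Fatou's lemma give $\liminf_nn\,\E\min\{\sigma^2,m\bar R^2/2\}\ge m\sigma^2/2=H\sigma^2/8$. \qed

\subsection{Proof of Proposition~\ref{prop:sibling}}

Let $e=f-V$ and $X_t=\min\{c,(e(S_t)-e(S_{t+1}))^2\}$. Define $X_t'$ in the same way with $S'_{t+1}$ in place of $S_{t+1}$. Let $u$ be the first time at which $\sum_{t\le u}(X_t+X_t')\ge c$, or $T-1$ if there is none. The capped sum in the proposition is at most $2\sum_{t\le u}(X_t+X_t')$.

The event $\{t\le u\}$ is determined before $S_{t+1}$ and $S'_{t+1}$ are drawn, so $\E\sum_{t\le u}X_t'=\E\sum_{t\le u}X_t$. Finally, $\sum_{t\le u}X_t\le\min\{2c,\|e(\tau)\|_\adv^2\}$, which has mean at most $2L_c^\adv(f)$. \qed

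\end{document}
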